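# Error Exponents for Data Compression with Quantum Side Information: A Jump at the Slepian–Wolf Limit and Arbitrary Shapes Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the error exponent bounds of Cheng, Hanson, Datta and Hsieh for fixed-length compression with quantum side information can be improved. We first give an explicit source, of zero conditional information variance, whose optimal error probability decays exponentially at a rate *equal* to the conditional entropy $H$. Its exponent is positive and finite on an interval starting at $H$, and zero below $H$. No source with classical side information behaves in this way. We then prescribe a convex sphere-packing curve and an arbitrary nondecreasing curve below it. Along a sequence of sources with growing alphabets, the sphere-packing exponent follows the first curve. The true exponent at rate $R$ follows the second, up to an additive $5.3(R-H)$ and lower-order terms. Both statements hold at continuity points of the curves. If the two axes may be rescaled independently, the additive term disappears. Monotonicity and the sphere-packing bound are then the only constraints on the limiting shape of the exponent.

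## 1. Introduction

In Slepian–Wolf coding [1], Alice compresses a string for a receiver, Bob, who holds correlated data. Devetak and Winter [2] let Bob's data be a quantum system $B$ and identified the optimal rate as the conditional entropy $H=H(X|B)_\rho$. At a rate $R>H$ the error probability vanishes exponentially in the blocklength. Cheng, Hanson, Datta and Hsieh [3] bounded the exponent from below by a random-binning exponent and from above by a sphere-packing exponent $E_{\rm sp}(R)$. They also settled the moderate deviation regime $R\downarrow H$ when the conditional information variance $V=V(X|B)_\rho$ is positive.

After later improvements of the lower bound [4, 5], the exponent is known from $H$ up to a critical rate. Beyond that rate the two bounds separate. When $V=0$ they separate at once: the lower bound is $R-H$ and the upper bound is infinite.

For classical side information, the straight-line argument of Shannon, Gallager and Berlekamp [6] restricts what can happen in this gap. An upper bound at one rate yields upper bounds at all smaller rates, and these tend to zero as $R\downarrow H$. So, unless the exponent is infinite at every rate above $H$, it vanishes at $H$.

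In this paper we show that quantum side information removes both restrictions. Theorem 1 gives a source with $V=0$ whose exponent jumps, at $R=H$ itself, from zero to a positive finite value. Theorem 3 and Corollary 4 show that, after rescaling and along a sequence of sources, the sphere-packing exponent and the true exponent can be prescribed together, subject only to the obvious constraints. Table 1 summarizes the comparison.

| | Classical side information | Quantum side information |
|---|---|---|
| Exponent at $R=H$ | $0$ | can be positive |
| $-\log P_{\rm e}^*(n,H+a_n)$ with $0\le a_n\to0$ | $o(n)$ | can be $\Theta(n)$ |
| Rescaled limit $f(r)$ of the exponent, where $r\propto R-H$ | $f(r)/r$ must be nondecreasing | any nondecreasing function below the sphere-packing curve |

**Table 1.** The first two rows concern sources whose exponent is finite at some rate above $H$. The last row is made precise in Corollary 4.

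Both constructions mix two kinds of letters. Letters of the first kind have classical side information. They are expensive to compress without error, but become cheap if Alice can send a short quantum message. Letters of the second kind hand Bob a quantum state whose label Alice knows. By choosing how she describes that label, Alice turns the state into the quantum message she needs. Compression then fails only when the source emits too few letters of the second kind, which is a large deviation.

### 1.1. Prior Works

Renes [4] raised the lower bound of [3] to the exponent $E_{\rm r}$ conjectured there. Cheng and Liu [5] obtained it in one shot with a dimension-free constant. For classical-quantum channels, the sphere-packing bound and the zero-rate exponent are due to Dalai [7], and the matching high-rate bound to Li and Yang [8] and Renes [9]. Dalai, Girardi and Lami [10] found a different departure from classical behavior, in zero-error list decoding. The decomposition of the source coding exponent over types, which guides our use of atypical sequences, is developed in [11].

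Our combinatorial tools come from zero-error information theory [12]. We use the polynomial method of Frankl and Wilson [13] and the rank bound of Haemers [14]. The short quantum message is that of the distributed Deutsch–Jozsa protocol [15]. The closest earlier results are in [16, 17], where graphs of the same type show that shared entanglement improves zero-error channel and source coding. Pairing a graph with its complement is the device behind the nonadditivity examples of Haemers [14] and Alon [18]. Using a different prime for each component recalls [19]. Here no entanglement or quantum communication is supplied. The assistance is extracted from the source itself, and in Theorem 1 it costs no rate at all.

Section 2 fixes the protocol and Section 3 states the results. Section 4 collects the building blocks. Section 5 treats the rate $H$, Section 6 treats higher rates, and Section 7 lists open questions. The classical comparison is proved in Appendix A.

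## 2. The Protocol and Its Exponents

A source is a finite-dimensional classical-quantum state
$$\rho_{XB}=\sum_{x\in\mathcal X}p(x)\,|x\rangle\langle x|\otimes\rho_B^x .$$
An $(n,R)$-code consists of an encoder $\mathcal E$ from $\mathcal X^n$ to a set of $\lceil2^{nR}\rceil$ messages, and a POVM $\{\Pi^{(w)}_{\mathbf x}\}_{\mathbf x}$ on $B^n$ for each message $w$. Its error probability is
$$1-\sum_{\mathbf x}p(\mathbf x)\operatorname{Tr}\big[\rho^{\mathbf x}_{B^n}\Pi_{\mathbf x}^{(\mathcal E(\mathbf x))}\big].$$
Let $P_{\rm e}^*(n,R)$ be the minimum over all codes. By averaging, shared randomness does not lower it. Logarithms are to base $2$, and we put
$$\underline E(R)=\liminf_{n\to\infty}-\tfrac1n\log P_{\rm e}^*(n,R),\qquad \overline E(R)=\limsup_{n\to\infty}-\tfrac1n\log P_{\rm e}^*(n,R).$$
Both functions are nondecreasing. We do not assume that they coincide.

The Petz conditional Rényi entropies $H_\alpha^\uparrow$ and $H_\alpha^\downarrow$ enter through
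$$E_0(s)=-sH^\uparrow_{1/(1+s)}=-\log\operatorname{Tr}\Big[\big(\operatorname{Tr}_X\rho_{XB}^{1/(1+s)}\big)^{1+s}\Big],$$
$$E_0^\downarrow(s)=-sH^\downarrow_{1-s}=-\log\operatorname{Tr}\big[\rho_{XB}^{1-s}(\mathbb 1\otimes\rho_B)^s\big].$$
The exponent functions are
$$E_{\rm r}(R)=\max_{0\le s\le1}\{E_0(s)+sR\},\qquad E_{\rm sp}(R)=\sup_{s\ge0}\{E_0(s)+sR\}.$$
It is known that $\underline E\ge E_{\rm r}$ [4, 5], and that $\overline E(R)\le E_{\rm sp}(R)$ for $H<R<H_0^\uparrow$ [3, Theorem 2]. The function $E_{\rm sp}$ is convex and nondecreasing. It vanishes at $H$ and is infinite above $H_0^\uparrow$.

## 3. Main Results

Our first result concerns the rate $H$ itself.

**Theorem 1** (Jump at the Slepian–Wolf Limit). *For every $q\in(0,\frac12)$ there is a source with $H=\log3072$ and $V=0$ that has the following properties, where $R_1=H+\log\frac{256}{201}$.*

*(a) For all $n$ and all $R\ge H$, $\;P_{\rm e}^*(n,R)\le\big(4q(1-q)\big)^{n/2}$.*

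*(b) For all $n$ and $R$, $\;P_{\rm e}^*(n,R)\ge\frac14\big(\frac q{42}\big)^n\big(1-\lceil2^{nR}\rceil2^{-nR_1}\big)$.*

*(c) For $R<H$, $\;P_{\rm e}^*(n,R)\to1$.*

*Hence the exponent is zero for $R<H$, while*
$$0<\tfrac12\log\frac1{4q(1-q)}\le\underline E(R)\le\overline E(R)\le\log\frac{42}q\qquad\text{for }H\le R<R_1 .$$

Section 5 contains the proof. For $q=1/10$, a message with exactly $2^{nH}$ values achieves error at most $(3/5)^n$. The random-binning exponent is zero at this rate.

The condition $V=0$ is unavoidable. If $V>0$, then $E_{\rm sp}(R)\to0$ as $R\downarrow H$ [3]. Noncommutativity is unavoidable as well, by the following source coding form of the straight-line bound [6]. We include it only for comparison and prove it in Appendix A.

**Proposition 2** (Classical Side Information). *Suppose that the states $\rho_B^x$ commute. If $H\le R<R'$ and $\overline E(R')<\infty$, then*
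$$\overline E(R)\le\frac{R-H}{R'-H}\,\overline E(R').$$

We now turn to the whole curve. Call a pair of functions $f:[0,1)\to[0,\infty)$ and $g:[0,1)\to[0,\infty]$ *admissible* if both are nondecreasing, $g$ is convex, $g(0)=0$, and $f\le g$.

**Theorem 3** (Prescribing Both Exponents). *Let $(f,g)$ be admissible. There are sources $\rho^{(m)}$ and scales $L_m\to\infty$ with the following property. Let $r\in(0,1)$ be a continuity point of $f$ and $g$, and put $R_m=H(X|B)_{\rho^{(m)}}+rL_m$. Then the exponents of $\rho^{(m)}$ satisfy*
$$\lim_{m\to\infty}\frac{E_{\rm sp}(R_m)}{L_m}=g(r)$$
*and*
$$f(r)\le\liminf_{m\to\infty}\frac{\underline E(R_m)}{L_m}\le\limsup_{m\to\infty}\frac{\overline E(R_m)}{L_m}\le f(r)+5.3\,r .$$
*The scales $L_m$ and the entropies $H_\alpha^\uparrow$, $H_\alpha^\downarrow$ of $\rho^{(m)}$ do not depend on $f$.*

The constant $5.3$ cannot be replaced by any number below $1$. Indeed, for $f=0$ and $g=\infty$ on $(0,1)$, our sources have $E_{\rm r}(R_m)=rL_m$. With a separate scale for the exponent, the description becomes exact.

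**Corollary 4** (Limit Shapes). *For every admissible $(f,g)$ there are sources $\rho^{(m)}$ and scales $L_m,T_m>0$ such that, with $R_m$ as above,*
$$\frac{E_{\rm sp}(R_m)}{T_m}\to g(r),\qquad\frac{\underline E(R_m)}{T_m}\to f(r),\qquad\frac{\overline E(R_m)}{T_m}\to f(r)$$
*at every continuity point $r\in(0,1)$ of $f$ and $g$.*

*Conversely, suppose that for some sequence of sources and scales these limits exist and are finite for all $r\in(0,1)$. Then $(f,g)$, extended by $f(0)=g(0)=0$, is admissible.*

Both results are proved in Section 6. As an example, take $g(r)=r^2$ and $f(r)=\min\{r^2,\frac14\}$. The sphere-packing bound is then asymptotically tight up to $r=\frac12$, after which the rescaled exponent stops growing. Proposition 2 excludes this for classical side information, because it forces $f(r)/r$ to be nondecreasing.

## 4. Preliminaries and Notation

### 4.1. Flat Sources and Their Mixtures

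A source is *flat of level $h$* if $X$ is uniform and $\rho_B^x=P_x/\operatorname{Tr}P_x$, where the $P_x$ are projectors of a common rank with
$$\sum_xP_x=2^h\,\mathbb 1 .$$
The *overlap* of two letters is $\theta(x,x')=\operatorname{Tr}[P_xP_{x'}]/\operatorname{Tr}P_x$. A tensor product of flat sources is flat, with levels adding and overlaps multiplying.

Take flat sources indexed by *modes* $\mu$, with alphabets $\mathcal X_\mu$, spaces $\mathcal H_\mu$ and levels $h_\mu$. Their *flagged mixture* with probabilities $q_\mu$ emits a letter of source $\mu$ with probability $q_\mu$. Its alphabet is $\bigsqcup_\mu\mathcal X_\mu$ and its side information lives in $\bigoplus_\mu\mathcal H_\mu$.

Alice reads the mode of each letter from $x$, and Bob measures it without disturbing his state. The format of the message may therefore depend on the sequence of modes at no cost.

**Lemma 4.1.** *For a flagged mixture,*
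$$E_0(s)=E_0^\downarrow(s)=-\log\sum_\mu q_\mu2^{sh_\mu}.$$
*Moreover, $H$ and $V$ are the mean and variance of $h_\mu$ under $q$.*

*Proof.* Let $d_\mu=\dim\mathcal H_\mu$. Taking the trace of the flatness condition gives $|\mathcal X_\mu|\operatorname{Tr}P_x=2^{h_\mu}d_\mu$. Hence, for $x\in\mathcal X_\mu$,
$$p(x)\rho_B^x=2^{-h_\mu}\frac{q_\mu}{d_\mu}P_x,\qquad \rho_B=\bigoplus_\mu\frac{q_\mu}{d_\mu}\mathbb 1_\mu. \tag{1}$$
It follows that $\operatorname{Tr}_X\rho_{XB}^\alpha=\bigoplus_\mu(q_\mu/d_\mu)^\alpha2^{(1-\alpha)h_\mu}\mathbb 1_\mu$. Substituting this into the definitions gives both formulas. Finally, on the part of the support of $\rho_{XB}$ that belongs to mode $\mu$, the operator $\log\rho_{XB}-\log(\mathbb 1\otimes\rho_B)$ equals $-h_\mu$. This gives $H$ and $V$. ∎

### 4.2. A Converse from a Single Mode

The next lemma combines the rank bound of [14] with a special case of the Nussbaum–Szkoła inequality [20].

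**Lemma 4.2.** *Let $\mu$ be a mode of a flagged mixture. Let $\Phi$ be a symmetric matrix over some field, indexed by $\mathcal X_\mu$, with nonzero diagonal entries and rank at most $\varrho$. Suppose that $\Phi(x,x')\ne0$ implies $\theta(x,x')\ge\theta_0$. Then every code of blocklength $n$ with $M$ messages has error probability at least*
$$\frac14\,(q_\mu\theta_0)^n\Big(1-\frac{M\varrho^n}{|\mathcal X_\mu|^n}\Big).$$

*Proof.* Call two distinct strings of $\mathcal X_\mu^n$ *linked* if they are encoded to the same message and the corresponding entry of $\Phi^{\otimes n}$ is nonzero. Choose a maximal family of disjoint linked pairs.

The remaining strings with a given message are pairwise unlinked. They therefore index a nonsingular diagonal submatrix of $\Phi^{\otimes n}$, so there are at most $\varrho^n$ of them. The family thus contains at least $\frac12(|\mathcal X_\mu|^n-M\varrho^n)$ pairs.

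Consider one pair, with projectors $P$ and $P'$. Let $\Lambda$ be the POVM element that decodes the first string. In the Hilbert–Schmidt norm,
$$\|PP'\|_2\le\|P(\mathbb 1-\Lambda)P'\|_2+\|P\Lambda P'\|_2\le\sqrt{\operatorname{Tr}P(\mathbb 1-\Lambda)}+\sqrt{\operatorname{Tr}P'\Lambda}.$$
Square this inequality and divide by the common rank. The conditional error probabilities of the two strings then sum to at least $\theta_0^n/2$. Each string has probability $(q_\mu/|\mathcal X_\mu|)^n$, and summing over the pairs gives the bound. ∎

### 4.3. The Hadamard Graph

Let $p$ be an odd prime and $k=4p$. Let $\mathcal V_k$ be the set of vectors in $\{\pm1\}^k$ with an even number of entries $-1$, where $a$ and $-a$ are identified. When a sign matters, we use the representative with first entry $1$.

Under the entrywise product, $\mathcal V_k$ is a group of order $2^{k-2}$ in which every element is its own inverse. Write $\phi_a$ for the projector onto $a\in\mathbb C^k$, and $a\perp b$ if $\langle a,b\rangle=0$. With $h_2$ the binary entropy, put
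$$\beta=1-h_2(1/4)=0.1887\ldots,\qquad\text{so that }1/\beta<5.3 .$$

The following facts are standard [13, 16].

**Lemma 4.3.**

*(a) $\sum_{a\in\mathcal V_k}\phi_a=(2^{k-2}/k)\,\mathbb 1$.*

*(b) Translations and coordinate permutations preserve $\perp$. The group they generate is transitive on $\mathcal V_k$ and on ordered orthogonal pairs. Each element is orthogonal to $\Delta_k=\frac12\binom k{k/2}$ others.*

*(c) The matrix $F_k(a,b)=1-\langle a,b\rangle^{p-1}$ over $\mathbb F_p$ has nonzero entries exactly where $a=b$ or $a\perp b$. Its rank is at most $2^{(1-\beta)k}$, and at most $67$ if $k=12$.*

*(d) $\mathcal V_k$ can be colored with at most $2k^22^{\beta k}$ colors so that orthogonal elements get different colors.*

*Proof.* (a) For $i\ne j$, the map $a\mapsto a_ia_j$ is a nontrivial character of $\mathcal V_k$. So the off-diagonal entries sum to zero.

(b) Translate the first element of the pair to the all-ones vector. The vectors orthogonal to it are those with $k/2=2p$ entries $-1$, and permutations act transitively on them.

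(c) By Fermat's little theorem, $F_k(a,b)\neq0$ if and only if $p$ divides $\langle a,b\rangle$. The Hamming distance between $a$ and $b$ is even, so $4$ also divides $\langle a,b\rangle$. The condition is therefore $\langle a,b\rangle\in\{0,\pm k\}$.

After reducing with $a_i^2=1$, each column of $F_k$ is a combination of multilinear monomials in $a$ of even degree at most $p-1$. There are at most $2^{kh_2(1/4)}$ such monomials. For $k=12$ there are $1+\binom{12}2=67$.

(d) Let $I$ be the set of vectors with exactly $p-1$ entries $-1$. Any two of them have inner product at least $4$, and
$$|I|=\binom k{p-1}\ge\frac14\binom kp\ge\frac{2^{(1-\beta)k}}{4(k+1)} .$$
Take $\lceil k|\mathcal V_k|/|I|\rceil\le2k^22^{\beta k}$ independent uniform translates of $I$. They miss a given element with probability at most $e^{-k}$. Since $2^{k-2}e^{-k}<1$, some choice of translates covers $\mathcal V_k$. Color each element by the first translate that contains it. ∎

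### 4.4. Three Building Blocks

**Pads.** A *pad of size $N$* is a uniform letter in $\{1,\dots,N\}$ with no side information. It is flat of level $\log N$, and all its overlaps equal $1$.

**Registers.** A *register of order $k$* is a uniform letter $(c,t)\in\mathcal V_k\times\{1,\dots,k\}$, for which Bob holds the pure state $\phi_c$. By Lemma 4.3(a) it is flat of level $k-2$. Its overlaps are $\langle c,c'\rangle^2/k^2$.

**Clique symbols.** Fix a set of $\kappa\ge2$ pairwise orthogonal elements of $\mathcal V_k$. Let $\mathcal K$ be the orbit of this set under the group of Lemma 4.3(b). A *clique symbol of order $k$ and size $\kappa$* is a uniform letter $a\in\mathcal V_k$, for which Bob holds a uniformly random member $Y\in\mathcal K$ containing $a$.

This side information is classical, with $P_a=\sum_{Y\ni a}|Y\rangle\langle Y|$. The $P_a$ have equal rank by transitivity and sum to $\kappa\mathbb 1$, so the level is $\log\kappa$. Each $Y\ni a$ contains $\kappa-1$ of the $\Delta_k$ elements orthogonal to $a$. Transitivity on orthogonal pairs then gives
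$$\theta(a,a')=\frac{\kappa-1}{\Delta_k}\qquad\text{for }a\perp a'. \tag{2}$$

**Lemma 4.4.** *Bob can recover the following letters without error.*

*(a) A register $(c,t)$ together with a clique symbol $a$ of the same order, from the message $(ca,t)$. This message has $k2^{k-2}$ values, as many as the register alone has letters.*

*(b) A register alone, from a message with $2^{k-2}$ values, provided that a Hadamard matrix of order $k$ exists.*

*(c) A clique symbol alone, from its color in Lemma 4.3(d).*

*Proof.* (a) Let $w=ca$, so that Bob's state is $\phi_{wa}$. He knows $Y$, and the states $\phi_{wa'}$ with $a'\in Y$ are pairwise orthogonal. Measuring them identifies $a$, and then $c=wa$.

(b) Normalize the Hadamard matrix so that its first row is all ones. Its rows $b_1,\dots,b_k$ are then pairwise orthogonal elements of $\mathcal V_k$. Alice sends $w=cb_t$. Bob's state is $\phi_{wb_t}$, and measuring in the basis $\{wb_{t'}\}_{t'}$ identifies $t$ and $c$.

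(c) The elements of $Y$ have distinct colors. ∎

## 5. Error Exponent at the Slepian–Wolf Limit

This section proves Theorem 1. Take $k=12$. Then $|\mathcal V_k|=1024$, $\Delta_k=462$, and a Hadamard matrix of order $k$ exists. Its normalized rows define a clique symbol of size $\kappa=12$. The source is the flagged mixture of two modes:

- **Mode 1**, with probability $1-q$: a register and a pad of size $3$.
- **Mode 2**, with probability $q$: a clique symbol of size $12$ and a pad of size $256$.

The levels are $\log(1024\cdot3)$ and $\log(12\cdot256)$, both equal to $\log3072$. By Lemma 4.1, $H=\log3072$ and $V=0$.

### 5.1. Achievability

Suppose that at most $n/2$ of the letters are in mode 2. Pair the $i$-th letter in mode 2 with the $i$-th letter in mode 1.

For each pair, Alice sends the message of Lemma 4.4(a) and both pads. This takes
$$(1024\cdot12)\cdot3\cdot256=3072^2$$
values. For each unpaired letter, which is necessarily in mode 1, she sends the message of Lemma 4.4(b) and the pad. This takes $1024\cdot3=3072$ values.

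The whole message has exactly $3072^n=2^{nH}$ values, and Bob decodes without error. If more than $n/2$ letters are in mode 2, Alice sends an arbitrary message. By the Chernoff bound this event has probability at most $(4q(1-q))^{n/2}$, which proves (a).

### 5.2. Converse

Apply Lemma 4.2 to mode 2, with $\Phi$ the tensor product of $F_{12}$ and the $256\times256$ all-ones matrix over $\mathbb F_3$. Lemma 4.3(c) gives $\varrho=67$. Equation (2) gives $\theta_0=11/462=1/42$. Since
$$\frac{|\mathcal X_2|}{\varrho}=\frac{1024\cdot256}{67}=3072\cdot\frac{256}{201}=2^{R_1},$$
we obtain (b).

Finally, (1) gives $p(x)\rho_B^x\le2^{-H}\rho_B$ for every $x$. The success probability of any code is therefore at most
$$2^{-nH}\sum_w\sum_{\mathbf x}\operatorname{Tr}\big[\rho_B^{\otimes n}\Pi^{(w)}_{\mathbf x}\big]=\lceil2^{nR}\rceil\,2^{-nH}.$$
This proves (c). ∎

## 6. Error Exponent at a Fixed Rate above the Limit

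We derive Theorem 3 and Corollary 4 from a bound that is uniform in $f$ and $g$.

Fix an integer $m\ge5$, and let $L$ be a large multiple of $m$. In this section $o(\cdot)$ refers to $L\to\infty$ with $m$ fixed, and is uniform in $f$, $g$ and $r$. By the prime number theorem, there are distinct odd primes $p_1,\dots,p_{m-1}$ such that $k_j=4p_j$ satisfies
$$\beta k_j=\frac jm L+o(L).$$
Put $h_0=(m-1)\sum_{l=1}^{m-1}(k_l-2)$. For $1\le j\le m-1$, put
$$f_j=f(j/m)+\frac1m,\qquad g_j=g(j/m)+\frac1m .$$

The source is the flagged mixture of the following modes.

- **Mode $S_j$**, for $0\le j\le m-1$, consists of $m-1$ registers of each order $k_1,\dots,k_{m-1}$ and a pad of $jL/m$ bits. Its level is $h_0+jL/m$. For $j\geq1$ its probability is $2^{-Lg_j}$.
- **Mode $C_j$**, for $1\le j\le m-1$, consists of one clique symbol of order $k_j$ and size $2$, $m-1$ registers of each order $k_l$ with $l\ne j$, and a pad of $(m-1)(k_j-2)-1$ bits. Its level is $h_0$ and its probability is $2^{-Lf_j}$.

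Modes of probability zero are omitted. Mode $S_0$ receives the remaining probability, which is at least $1-2m2^{-L/m}\ge\frac12$ for large $L$.

The point of the design is that every mode except $C_j$ supplies the registers that $C_j$ needs. The registers present in $C_j$ belong to other primes, and Section 6.3 shows that they cannot replace the missing ones.

**Proposition 6.1.** *Let $L$ exceed a threshold that depends only on $m$. Then for every admissible $(f,g)$, every $r\in[\frac2m,1-\frac3m]$ and $R=H+rL$,*
$$g(r)-\tfrac1m\le\frac{E_{\rm sp}(R)}L\le g\big(r+\tfrac2m\big)+\tfrac2m, \tag{3}$$
$$\frac{\underline E(R)}L\ge\big(1-\tfrac1m\big)f\big(r-\tfrac2m\big)-\tfrac1m, \tag{4}$$
$$\frac{\overline E(R)}L\le f\big(r+\tfrac2m\big)+5.3\,r+\tfrac{12}m. \tag{5}$$

### 6.1. The Sphere-Packing Exponent

The level equals $h_0+jL/m$ with probability $2^{-Lg_j}$ for each $j\ge1$, and equals $h_0$ otherwise. This distribution does not involve $f$. By Lemma 4.1, neither do the Rényi entropies. For large $L$,
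$$0\le H-h_0\le mL2^{-L/m}\le1 .$$
Hence $R=h_0+r'L$ with $r\le r'\le r+\frac1m$.

Set $g_0=0$. The sum in Lemma 4.1 has at most $m$ distinct levels, and the level $h_0$ has probability at least $\frac12$. Replacing the sum by its largest term therefore changes $E_{\rm sp}(R)/L$ by at most $(\log m)/L\le\frac1m$. The result is
$$\Psi=\sup_{s\ge0}\min_j\Big\{s\Big(r'-\frac jm\Big)+g_j\Big\}=\min\Big\{\sum_j\lambda_jg_j:\ \sum_j\lambda_j\frac jm\ge r'\Big\}.$$
The last minimum is over probability vectors $\lambda$ supported where $g_j<\infty$, and it equals $\infty$ if none is feasible. The equality is linear programming duality.

Convexity and monotonicity of $g$ give $\Psi\ge g(r)$. Concentrating $\lambda$ on $j=\lceil r'm\rceil$ gives $\Psi\le g(r+\frac2m)+\frac1m$. This proves (3).

### 6.2. Achievability

We may assume that $f(r-\frac2m)>0$. Fix $\tau$ with
$$0<\tau<\big(1-\tfrac1m\big)f\big(r-\tfrac2m\big).$$
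For a sequence of modes, let $\sigma_j$ and $\gamma_j$ be the fractions of letters in modes $S_j$ and $C_j$. Call the sequence *cheap* if
$$\sum_{j\ge1}(\sigma_jg_j+\gamma_jf_j)\le\tau .$$
There are at most $(2m)^n$ mode sequences, and each one that is not cheap has probability at most $2^{-nL\tau}$. We show that, for every cheap sequence, Bob can decode without error at rate $R$.

Alice sends all pads and all register labels in full. For a letter in mode $\mu$ this costs at most
$$h_\mu+(m-1)\sum_l\log k_l=h_\mu+o(L)$$
bits. In total it costs at most $h_0+\bar rL+o(L)$ bits per letter, where $\bar r=\sum_j\sigma_j\,j/m$.

The block contains $n\gamma_j$ clique symbols of order $k_j$ and $(m-1)n(1-\gamma_j)$ registers of that order. If $\gamma_j\le1-\frac1m$, each such clique symbol can be paired with its own register. Alice then uses Lemma 4.4(a) for these pairs, at no additional cost. At most one index $j$ can have $\gamma_j>1-\frac1m$, so there are two cases.

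*Case 1: no such index exists.* All clique symbols are paired. Convexity and $g(0)=0$ give
$$g(\bar r)\le\sum_j\sigma_jg(j/m)\le\tau<f\big(r-\tfrac2m\big)\le g\big(r-\tfrac2m\big).$$
Hence $\bar r<r-\frac2m$.

*Case 2: $\gamma_j>1-\frac1m$.* Then $\bar r<\frac1m$. Cheapness gives $(1-\frac1m)f(j/m)\le\tau$, and hence $j/m<r-\frac2m$. Alice pairs the clique symbols of all other orders and sends the colors of those of order $k_j$. By Lemmas 4.3(d) and 4.4(c), the colors cost at most $jL/m+o(L)$ bits per letter.

In both cases the total cost per letter is at most $h_0+(r-\frac1m)L+o(L)$. This is below $R$ for large $L$. Thus
$$P_{\rm e}^*(n,R)\le(2m)^n2^{-nL\tau}\qquad\text{for all }n .$$
Letting $\tau$ increase to its upper limit and using $\log(2m)\le L/m$ proves (4).

### 6.3. Converse

Let $j=\lceil rm\rceil+1$, so that $r+\frac1m\le\frac jm<r+\frac2m$. We apply Lemma 4.2 to mode $C_j$ over the field $\mathbb F_{p_j}$. Let $\Phi$ be the tensor product of:

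- the matrix $F_{k_j}$, for the clique symbol;
- the all-ones matrix, for the pad;
- the matrix with entries $\langle c,c'\rangle\bmod p_j$, indexed by pairs of labels $(c,t)$ and $(c',t')$, for each register.

A register of order $k_l$ contributes a matrix of rank at most $k_l$. Its diagonal entries equal $4p_l$, which is nonzero modulo $p_j$ because $l\ne j$. Where its entry is nonzero, the overlap of the register states is at least $k_l^{-2}$. Together with (2) and $\Delta_{k_j}\le2^{k_j}$, this allows
$$\theta_0=2^{-k_j}\prod_{l\ne j}k_l^{-2(m-1)}=2^{-k_j-o(L)} .$$

For the pad and for each register, the logarithm of the ratio of alphabet size to rank is at least the level. These levels sum to $h_0-1$. For the clique symbol, Lemma 4.3(c) makes this logarithm at least $\beta k_j-2$. Therefore, for large $L$,
$$\log\frac{|\mathcal X_{C_j}|}{\varrho}\ge h_0+\beta k_j-3\ge h_0+\big(r+\tfrac1m\big)L-o(L)>R .$$

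The last factor in Lemma 4.2 thus tends to $1$ as $n\to\infty$, and
$$\overline E(R)\le Lf_j+k_j+o(L).$$
Now $f_j\le f(r+\frac2m)+\frac1m$ and $k_j\le5.3(r+\frac2m)L+o(L)$. This proves (5) and completes the proof of Proposition 6.1. ∎

### 6.4. Proofs of Theorem 3 and Corollary 4

For each $m$, choose a multiple $L_m$ of $m$ above the threshold of Proposition 6.1. Letting $m\to\infty$ in (3)–(5) proves Theorem 3.

For the direct part of Corollary 4, apply Proposition 6.1 to the admissible pair $(mf,mg)$ and put $T_m=mL_m$. After division by $m$, the term $5.3r$ vanishes in the limit.

For the converse part, convexity, monotonicity and $E_{\rm sp}(H)=0$ pass to pointwise limits. Fix $r<r'<1$. Since $g(r')$ is finite, $E_{\rm sp}(H+r'L_m)$ is finite for large $m$, and so $H+rL_m<H_0^\uparrow$. The sphere-packing bound [3, Theorem 2] then applies at $R_m$ and gives $f(r)\le g(r)$. ∎

## 7. Discussion

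Theorem 1 shows that the moderate deviation theorem of [3] has no extension to $V=0$ along classical lines. At rates approaching $H$, and even at $H$ itself, the logarithm of the error probability can be of order $-n$ although zero error is impossible. Corollary 4 shows that the sphere-packing bound can be asymptotically tight on one range of rates and arbitrarily loose at higher rates. At the scale of that corollary, knowing the exponent at one rate improves the bound at other rates only through monotonicity.

Several questions remain open.

1. We have not determined the exact exponent of the source in Theorem 1, nor shown that $\underline E=\overline E$ for it.
2. The best constant in Theorem 3 lies between $1$ and $5.3$. Our value comes from the ratio between the logarithms of the degree and of the chromatic number of the Hadamard graph.
3. The constructions rely on the fact that a source encoder sees the modes but cannot choose them. A channel encoder would simply avoid the bad sequences, so the correspondence between sources and channels in [11] does not transfer Theorem 1. We do not know whether the exponent of a classical-quantum channel can jump to a finite value at capacity.

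## Appendix A. Proof of Proposition 2

Commuting states amount to a classical variable $Y$, and we may take the decoder to be deterministic. Fix $\lambda\in(\frac{R-H}{R'-H},1)$ and $\eta>0$ such that
$$R<(1-\lambda)(H-\eta)+\lambda R' .$$
Split the block into parts of lengths $n_2=\lfloor\lambda n\rfloor$ and $n_1=n-n_2$. Put
$$N=2^{n_1(H-\eta)},\qquad M=\lceil2^{nR}\rceil,\qquad M'=\lceil2^{n_2R'}\rceil .$$
Then $M'N/M$ grows exponentially in $n$. Take an optimal $(n,R)$-code, with error probability $\varepsilon$. We build from it an $(n_2,R')$-code.

**Fixing the first part.** Call $\mathbf x_1$ *light* for $\mathbf y_1$ if $p(\mathbf x_1|\mathbf y_1)\le1/N$. Let $n$ be large. By the law of large numbers, with probability at least $\frac12$ over $\mathbf y_1$, the light strings have conditional probability at least $\frac34$. Fix such a $\mathbf y_1$ whose conditional error probability is at most $2\varepsilon$.

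Let $Q(w|\mathbf x_2)$ be the total conditional probability of the light $\mathbf x_1$ with $\mathcal E(\mathbf x_1,\mathbf x_2)=w$. Put $Q'=Q$ where $Q\le2/N$, and $Q'=0$ elsewhere.

Given $w$ and $\mathbf y_2$, the decoder outputs a single $\mathbf x_1$. So wherever $Q>2/N$, at least half of that mass is decoded incorrectly. Hence
$$\mathbb E_{\mathbf x_2}\sum_w\big(Q-Q'\big)(w|\mathbf x_2)\le4\varepsilon .$$
By Markov's inequality, $\sum_wQ'(w|\mathbf x_2)\ge\frac12$ outside a set of $\mathbf x_2$ of probability at most $16\varepsilon$.

**The shorter code.** We use rejection sampling. Alice and Bob share $M'$ independent uniform messages $w_1,\dots,w_{M'}$ of the original code. Alice accepts each $w_i$ with probability $NQ'(w_i|\mathbf x_2)/2$ and sends the first accepted index $i$. Bob applies the original decoder to $(w_i,\mathbf y_1,\mathbf y_2)$ and keeps the second part of its output.

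Outside the exceptional set, each trial is accepted with probability at least $N/(4M)$. The distribution of the accepted message is at most $2Q(\cdot|\mathbf x_2)$ pointwise, so wrong decoding contributes at most $4\varepsilon$. Therefore
$$P_{\rm e}^*(n_2,R')\le20\,P_{\rm e}^*(n,R)+e^{-M'N/(4M)} .$$

The last term is doubly exponentially small. The left-hand side is at least $2^{-n_2(\overline E(R')+o(1))}$. It follows that $\overline E(R)\le\lambda\overline E(R')$. Letting $\lambda\downarrow\frac{R-H}{R'-H}$ completes the proof. ∎
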